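# Global Multi-Objective Simulation Optimization with Weakly Convex Objectives: Minimax Budgets and a Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that $d$ bounded, Lipschitz, weakly convex objectives on a cube of fixed dimension $q$ are observed through independent simulation replications with sub-exponential error. We seek the global Pareto set to within an infinity-norm optimality gap $\tau$. We (i) give a two-stage algorithm whose budget is $\tau^{-2}\min\{\sqrt d\,\tau^{-q/2},\tau^{-q}\}$ times a logarithm, (ii) prove that no sequential algorithm does better in the worst case, up to a constant factor when $d>q$ and a factor $\ln(1/\tau)$ otherwise, and (iii) prove that every one-stage algorithm needs at least order $\tau^{-q-2}$ replications. Thus, one reallocation of simulation effort halves the contribution of the dimension to the exponent. Further, the optimal budget grows as the square root of the number of objectives until $d$ reaches order $\tau^{-q}$, and logarithmically only thereafter. Up to logarithms, the square-root law also holds for exact function evaluations.

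## 1 Introduction

In multi-objective simulation optimization (MOSO), a Monte Carlo model returns noisy observations of several objectives, and the goal is to find the decisions whose expected performance is nondominated [Hunter et al., 2019]. Two basic questions are how many replications a global solution requires, and how this number changes as objectives are added.

Ondes and Hunter [2025] provide a baseline for both questions. Extending Yakowitz et al. [2000], they analyze a simple algorithm that samples equally on a space-filling design. For $d$ Lipschitz objectives in $q$ variables, it attains optimality gap $\tau$ with roughly $\tau^{-q-2}$ replications. Under the infinity norm, its budget is nearly logarithmic in $d$. They leave open what additional structure and differential sampling can save.

We answer this question for *weakly convex* objectives, which become convex after a known quadratic is added. This class is a standard model for nonsmooth nonconvex stochastic optimization [Davis and Drusvyatskiy, 2019]. It contains convex functions, functions with Lipschitz gradients, and Lipschitz convex losses of smooth performance measures. It is also closed under maxima and expectations. Its members may have kinks and many local minima.

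In this article, we provide three contributions. Throughout, the objectives are bounded and Lipschitz on a cube, the gap is measured under the infinity norm, $\tau$ is small, the permitted failure probability is $\alpha\le 1/4$, and constants depend only on $q$.

(i) *The minimax budget.* With independent replications and sub-exponential error, a two-stage algorithm attains gap $\tau$ with a budget of order
$$\frac{\min\{\sqrt d\,\tau^{-q/2},\ \tau^{-q}\}}{\tau^2}\,\ln\frac{d}{\alpha\tau}.$$
If $d>q$ or $\alpha\le\tau$, no sequential algorithm improves this by more than a constant factor. Otherwise, the possible improvement is at most of order $\ln(1/\tau)$. Theorem 3 also gives the corresponding result when an upper bound on curvature is known.

(ii) *The value of a second stage.* Without such a curvature bound, every one-stage algorithm needs order $\tau^{-q-2}\ln(d/\alpha)$ replications, whatever design, allocation, or metamodel it uses. The simple algorithm is therefore optimal for one stage up to a logarithm, and two stages capture the polynomial benefit of sequential sampling in full.

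(iii) *The source of the square root.* The law is not caused by noise. With exact evaluations, the required number of points is $\min\{\sqrt d\,\tau^{-q/2},\tau^{-q}\}$ up to logarithms (Theorem 4). For $d>q\ge2$, knowing that all objectives are convex can at best replace $q$ by $q-1$ in the budget above (Theorem 5).

The square root has a geometric explanation. A convex function with bounded gradient can have curvature $\lambda$ in every direction only on a set of volume about $\lambda^{-q}$. Hence $d$ objectives can together cover the feasible set with curvature $d^{1/q}$, and resolving that curvature takes $(d^{1/q}/\tau)^{q/2}=\sqrt d\,\tau^{-q/2}$ points. The work lies in showing that no arrangement of ridges and corners is worse, and that one noisy pilot stage locates them well enough.

Adaptive methods for global MOSO exist [Nika et al., 2020, Huang and Zabinsky, 2025], as do minimax bounds for a single objective [Wang et al., 2018, Du and Hong, 2026]. Closest in method is work on estimating one convex function by fully sequential sampling, in one variable with noise [Simchowitz et al., 2018] and in two variables without noise [Sonnevend, 1983]. Our pilot stage compares local averages, as do the confidence procedures of Dümbgen [2003] and Cai et al. [2013]. Our main geometric estimate is a counterpart, for functions, of the volume-sensitive bound on Macbeath regions of Arya et al. [2022]. We prove it directly, using a logarithmic Laplace transform argument in the manner of Klartag [2006]. To our knowledge, the square-root law and its attainment in two stages are new.

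Section 2 defines the problem, and Section 3 states the assumptions. Section 4 develops the geometry. Sections 5 and 6 provide upper bounds and hard problems, which Section 7 combines. Section 8 concludes.

## 2 Problem context

We consider the problem
$$\text{minimize}\quad f(x)=(\mathrm E[F_1(x,\xi)],\dots,\mathrm E[F_d(x,\xi)])\quad\text{s.t.}\quad x\in\mathcal X=[-1,1]^q.$$
One replication at $x$ returns the whole vector $F(x,\xi)$. An algorithm returns a finite nonempty set $\mathcal S\subset\mathcal X$, whose *optimality gap* is
$$G(\mathcal S)=\max\Big\{\max_{x\in\mathcal X}\min_{y\in\mathcal S}\max_k\,[f_k(y)-f_k(x)],\ \ \max_{y\in\mathcal S}\max_{x\in\mathcal X}\min_k\,[f_k(y)-f_k(x)]\Big\}.\tag{1}$$
The first term measures false exclusion: each feasible point should be nearly matched on all objectives by a returned point. The second measures false inclusion: no returned point should be clearly beaten on all objectives.

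This is the indicator of Ondes and Hunter [2025, Eq. (3)] under the infinity norm. In that norm, the distance from $w$ to a closed upper set is the least $t\ge0$ for which $w+t(1,\dots,1)$ belongs to the set. Their first distance therefore equals the first term in (1). Their second distance is the larger of the second term and the discretization error, and the latter is at most the first term.

An algorithm with budget $b$ takes $b$ replications and may be randomized. A *one-stage* algorithm chooses all locations in advance. A *two-stage* algorithm chooses a second batch after observing the first. A *sequential* algorithm may use all earlier observations to choose each location. Returned points need not have been simulated.

### 2.1 Notation and terminology

We write $\|\cdot\|$ for the Euclidean norm, $|A|$ for the volume of $A\subset\mathbb R^q$, and $\#A$ for cardinality. The letters $c,C$ denote positive constants that depend only on $q$ and may change between occurrences. Constants with subscripts are fixed. Throughout, $0<\tau\le1$ and $0<\alpha\le1/4$.

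## 3 Assumptions for analysis

We normalize the objectives and the error as follows. Other known bounds reduce to these by rescaling $F$.

**Assumption 1.** *For each $k$, the function $f_k$ is 1-Lipschitz, $|f_k|\le1$, and $f_k+\frac12\|\cdot\|^2$ is convex on $\mathcal X$. A value $\Lambda\in[1,\infty]$ is given, and if $\Lambda<\infty$, then $f_k-\frac\Lambda2\|\cdot\|^2$ is concave.*

The main case is $\Lambda=\infty$, which imposes no upper bound on curvature.

**Assumption 2.** *Each replication uses a fresh independent copy of $\xi$. For all $k$ and $x$, $\mathrm E\exp(|F_k(x,\xi)-f_k(x)|/2)\le2$.*

The errors may be dependent across objectives. Standard normal errors satisfy Assumption 2.

Let $b_1$, $b_2$, and $b_\infty$ be the smallest budgets with which a one-stage, two-stage, or sequential algorithm ensures $\mathrm P\{G(\mathcal S)>\tau\}\le\alpha$ for every problem satisfying both assumptions. Our results involve two effective numbers of design points,
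$$m_1=\Big(\frac{\min\{\Lambda,\tau^{-1}\}}{\tau}\Big)^{q/2},\qquad m_2=\min\big\{\sqrt d\,\tau^{-q/2},\ m_1\big\}.\tag{2}$$

## 4 A bound on the region of high curvature

### 4.1 Reduction to convex functions

We first remove the boundary by a perspective extension of the kind used in convex bandits [Fokkema et al., 2024]. Put $\gamma(x)=\max\{1,\|x\|_\infty\}$ and $\bar x=x/\gamma(x)\in\mathcal X$. For $x\in\mathbb R^q$, define
$$g_k(x)=\gamma(x)\big[f_k(\bar x)+\tfrac12\|\bar x\|^2\big]+4q(\gamma(x)-1).\tag{3}$$
Then $g_k=f_k+\frac12\|\cdot\|^2$ on $\mathcal X$. Substituting one replication at the feasible point $\bar x$ into (3) gives unbiased observations $Y_k(x)$ of all the $g_k(x)$. We call this *simulating at $x$*.

Set $\ell=10q$. Call $g:\mathbb R^q\to\mathbb R$ *regular* if it is convex and $\ell$-Lipschitz, $g(0)\le3$, and $g(x)\ge\|x\|_\infty-4q$ for all $x$.

**Lemma 1.** *Under Assumption 1, each $g_k$ is regular.*

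*Proof.* The function $w=f_k+\frac12\|\cdot\|^2$ is convex and $(1+\sqrt q)$-Lipschitz on $\mathcal X$, with values in $[-1,1+q/2]$. Its perspective $tw(x/t)$ is jointly convex on $\{(x,t):t\ge\gamma(x)\}$. The perspective has Lipschitz constant at most $1+\sqrt q$ in $x$, and at most $1+q/2+\sqrt q(1+\sqrt q)\le4q$ in $t$.

Thus $tw(x/t)+4q(t-1)$ is nondecreasing in $t$, and $g_k(x)$ is its minimum over $t\ge\gamma(x)$. Partial minimization preserves convexity. The Lipschitz constant of $g_k$ is at most $1+\sqrt q+8q\le\ell$. Finally, $g_k(0)\le1$ and $g_k\ge-\gamma+4q(\gamma-1)\ge\gamma-4q$. □

### 4.2 An integral inequality

For a regular $g$ with convex conjugate $g^*$, define
$$\phi_x(h)=g(x+h)+g(x-h)-2g(x),\qquad \Delta(x,p)=g(x)+g^*(p)-p\cdot x.$$
Both quantities are nonnegative. The second difference $\phi_x$ is convex and even, with $\phi_x(h)\le2\ell\|h\|$. Moreover,
$$\Delta(x+h,p)+\Delta(x-h,p)=2\Delta(x,p)+\phi_x(h).\tag{4}$$
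The $\epsilon$-subdifferential $\partial_\epsilon g(x)=\{p:\Delta(x,p)\le\epsilon\}$ is compact and convex. The exponent 2 in the next lemma is the source of the square root.

**Lemma 2.** *If $g$ is regular and $\epsilon>0$, then $\int_{\mathbb R^q}|\partial_\epsilon g(x)|^2\,dx\le C\epsilon^q$.*

*Proof.* The conjugate $g^*$ is bounded below, finite near the origin, and infinite outside the ball of radius $\ell$. Let
$$I(x)=\int e^{-\Delta(x,p)/\epsilon}\,dp\ \ge\ e^{-1}|\partial_\epsilon g(x)|.$$
The probability density $e^{-\Delta(x,\cdot)/\epsilon}/I(x)$ is at most $1/I(x)$. Denote its mean by $\bar p_x$ and its positive definite covariance by $\Sigma_x$.

By Markov's inequality, the ellipsoid $\{p:(p-\bar p_x)^\intercal\Sigma_x^{-1}(p-\bar p_x)\le2q\}$ has probability at least $1/2$. Its volume is $C\sqrt{\det\Sigma_x}$. Hence $I(x)\le C\sqrt{\det\Sigma_x}$, and so
$$|\partial_\epsilon g(x)|^2\le C\det\Sigma_x.$$

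The smooth function $\Phi(x)=\epsilon\ln\int e^{(p\cdot x-g^*(p))/\epsilon}dp$ has gradient $\bar p_x$ and Hessian $\Sigma_x/\epsilon$. It is strictly convex, so its gradient maps $\mathbb R^q$ injectively into the ball of radius $\ell$. The change of variables formula gives $\int\det(\Sigma_x/\epsilon)\,dx\le C$. □

### 4.3 Averaging windows

We now construct a finite family of windows that can follow a ridge in any direction. Set $\bar\epsilon=4\sqrt q\,\ell+5$. Regularity implies $\phi_x(h)\ge2\|h\|_\infty-C$ for $x\in\mathcal X$. We may therefore fix $R\ge1$, depending only on $q$, such that $\phi_x(h)>\bar\epsilon$ whenever $x\in\mathcal X$ and $\|h\|_\infty\ge R$.

Given $\delta\in(0,1]$, let $\eta=1/\lceil8q^{3/2}\ell/\delta\rceil$ and $\Gamma=\eta\mathbb Z^q\cap\mathcal X$. Let $\mathcal W$ consist of the parallelepipeds
$$W=\Big\{\sum_{i=1}^qt_iw_i:\ |t_i|\le1\Big\},$$
where $w_1,\dots,w_q\in\eta\mathbb Z^q\cap[-R,R]^q$ are linearly independent. Then $\mathcal X\in\mathcal W$ and $\#\Gamma\,\#\mathcal W\le(C/\delta)^{q+q^2}$. For $x\in\mathcal X$, each set $x+2W$ lies in $\mathcal Q=[-1-2qR,1+2qR]^q$.

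Let $v(x,\epsilon)$ be the largest volume of a window $W\in\mathcal W$ such that $\phi_x\le\epsilon$ on $2W$.

**Lemma 3.** *Let $g$ be regular, $\delta\le\epsilon\le\bar\epsilon$, and $v>0$. The set*
$$\{x+u:\ x\in\mathcal X,\ v(x,\epsilon)\le v,\ \phi_x(u)\le2^{q+2}\epsilon\}$$
*is contained in a set of volume at most $Cv^2\epsilon^{-q}$.*

*Proof.* Fix $x\in\mathcal X$. Write $A=\partial_\epsilon g(x)$ and $\mathcal M=\{h:\phi_x(h)\le\epsilon\}$. The set $\mathcal M$ is convex, symmetric, and contained in $[-R,R]^q$.

First, we show that
$$|(p-p')\cdot h|\le\epsilon/2\ \text{ for all }p,p'\in A\quad\Longrightarrow\quad h\in\mathcal M.\tag{5}$$
Suppose $\phi_x(h)>\epsilon$, and take a subgradient $p_0$ at $x$. By (4), after possibly replacing $h$ by $-h$, we have $\Delta(x+h,p_0)>\epsilon/2$. Take a subgradient $p_1$ at $x+h$. Then
$$a:=(p_1-p_0)\cdot h=\Delta(x+h,p_0)+\Delta(x,p_1),$$
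so $a>\epsilon/2$ and $\Delta(x,p_1)\le a$. By convexity of $\Delta(x,\cdot)$, the point $p=p_0+\min\{1,\epsilon/a\}(p_1-p_0)$ lies in $A$. Since $(p-p_0)\cdot h>\epsilon/2$, this proves (5).

Second, we construct a large window. Since $\mathcal M$ is bounded, (5) shows that $A$ has nonempty interior. Choose a simplex of maximum volume in $A$, with vertices $y_0,\dots,y_q$. Let $h_1,\dots,h_q$ be the basis dual to the vectors $y_i-y_0$. Maximality gives $|(p-y_0)\cdot h_i|\le1$ for all $p\in A$. Hence
$$\epsilon h_i/4\in\mathcal M,\qquad |\det(h_1,\dots,h_q)|\ge\frac1{q!\,|A|}.$$

The choice of $\eta$ ensures $[-\eta,\eta]^q\subset\mathcal M/(4q)$. So all vertices of a lattice cell containing $\epsilon h_i/(16q)$ lie in $\mathcal M/(2q)$. By multilinearity of the determinant, we can choose one such vertex $w_i$ for each $i$ so that $|\det(w_1,\dots,w_q)|\ge c\epsilon^q/|A|$. The resulting window satisfies $2W\subset\mathcal M$. Therefore
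$$v(x,\epsilon)\,|\partial_\epsilon g(x)|\ge c\epsilon^q.$$

Finally, if $\phi_x(u)\le2^{q+2}\epsilon$, then (4) gives $\partial_\epsilon g(x)\subset\partial_{\epsilon'}g(x+u)$, where $\epsilon'=(2+2^{q+2})\epsilon$. Every point $y$ of the set in the statement thus satisfies $|\partial_{\epsilon'}g(y)|\ge c\epsilon^q/v$. Lemma 2 and Markov's inequality finish the proof. □

## 5 Upper bounds on the simulation budget

### 5.1 One stage

Each algorithm below forms estimates $\hat f(x)$ for $x\in\Gamma$. It returns the set $\hat{\mathcal E}$ of points in $\Gamma$ whose estimates are nondominated. The following bound is that of Ondes and Hunter [2025, Proposition 1], expressed through (1).

**Lemma 4.** *Under Assumption 1, if $|\hat f_k-f_k|\le\epsilon$ on $\Gamma$ for all $k$, then $G(\hat{\mathcal E})\le\delta+2\epsilon$.*

*Proof.* Given $x\in\mathcal X$, take $x'\in\Gamma$ within distance $\delta$. Some $y\in\hat{\mathcal E}$ satisfies $\hat f_k(y)\le\hat f_k(x')$ for every $k$. Also, every $y\in\hat{\mathcal E}$ satisfies this inequality for some $k$. Whenever it holds, $f_k(y)\le f_k(x)+\delta+2\epsilon$. This bounds both terms in (1). □

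**Proposition 1.** *Under Assumptions 1 and 2, $b_1\le Cm_1\tau^{-2}\ln(d/(\alpha\tau))$.*

*Proof.* Set $\delta=\tau/5$. If $\Lambda\ge1/\tau$, use the design $\Gamma$. Otherwise, use a grid of $O(m_1)$ points with spacing at most $\sqrt{\delta/(q\Lambda)}$, and interpolate multilinearly.

Interpolation writes $x=\sum_it_ix_i$ as a convex combination of the vertices of its cell. By Assumption 1, its bias is at most $\frac\Lambda2\sum_it_i\|x_i-x\|^2\le\delta$ in absolute value. By Bernstein's inequality and a union bound, $C\tau^{-2}\ln(d/(\alpha\tau))$ replications per point make all sample means accurate to $\delta$ with probability at least $1-\alpha$. Apply Lemma 4 with $\epsilon=2\delta$. □

### 5.2 Two stages

Suppose we simulate once at each of $n$ independent points $X_i$ drawn from a density $\mu$ on $\mathcal Q$. We estimate the average of $g_k$ over a set $B\subset\mathcal Q$ by
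$$\hat A_k(B)=\frac1n\sum_{i=1}^n\frac{\mathbb 1\{X_i\in B\}}{|B|\,\mu(X_i)}\,Y_k(X_i).\tag{6}$$

**Lemma 5.** *Under Assumptions 1 and 2, there is a constant $C_0$ with the following property. Suppose $z,L>0$, $0<\epsilon\le1$, $\mu\ge1/(z|B|)$ on $B$, and $n\ge C_0zL/\epsilon^2$. Then the error of $\hat A_k(B)$ exceeds $\epsilon$ with probability at most $2e^{-L}$.*

*Proof.* The estimator is unbiased. Each weight in (6) has mean one and is at most $z$. For $x\in\mathcal Q$ and integers $j\ge2$, we have $\mathrm E|Y_k(x)|^j\le j!\,C^j$. Thus each summand has $j$th absolute moment at most $j!\,C^jz^{j-1}$. The moment form of Bernstein's inequality [Boucheron et al., 2013, Theorem 2.10] bounds the error by $C(\sqrt{zL/n}+zL/n)$ with probability at least $1-2e^{-L}$. □

Algorithm 1 first finds a window that balances bias and noise for each objective and grid point. It then shrinks the window until the bias is at most $\delta$, and samples densely enough to estimate all the new averages. The constant $C_1$ comes from Lemma 6 below.

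> **Algorithm 1: A two-stage algorithm for global MOSO**
>
> **Input:** $\tau$ and $\alpha$. Set $\delta=\tau/5$, $N=\sqrt d\,\delta^{-q/2-2}$, and $L=\ln(6d\,\#\Gamma\,\#\mathcal W/\alpha)$.
>
> 1. Simulate at $\lceil C_0|\mathcal Q|NL\rceil$ independent uniform points of $\mathcal Q$.
> 2. For each $k$, $x\in\Gamma$, and $W\in\mathcal W$ with $N|W|\ge1$, set $r(W)=(N|W|)^{-1/2}$ and
> $$T_k(x,W)=\hat A_k(x+2W)-\hat A_k(x+W)+3r(W).$$
> 3. Let $W_{k,x}$ minimize $T_k(x,\cdot)$. Set $T_{k,x}=\max\{2\delta,T_k(x,W_{k,x})\}$ and $V_{k,x}=(\delta/T_{k,x})W_{k,x}$.
> 4. Set $\lambda(y)=\max_{k,x}\mathbb 1\{y\in x+V_{k,x}\}/|V_{k,x}|$ and $z=\int\lambda$.
> 5. Simulate at $\lceil C_0C_1NL\rceil$ independent points with density $\lambda/z$.
> 6. Using only the second sample, set $\hat f_k(x)=\hat A_k(x+V_{k,x})-\frac12\|x\|^2$.
>
> **Return** $\hat{\mathcal E}$.

For a given $g_k$ and $x$, let $\beta(W)$ be the average of $g_k$ over $x+W$, minus $g_k(x)$. By symmetry, $\beta(W)$ is half the average of $\phi_x$ over $W$. Convexity gives
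$$0\le\beta(tW)\le t\beta(W)\quad(0<t\le1),\qquad \phi_x(u)\le2^{q+1}\beta(W)\quad(u\in W/2).\tag{7}$$
For the last inequality, apply Jensen's inequality to $\phi_x$ on $u+W/2\subset W$.

Call the first stage *accurate* if, for every triple $(k,x,W)$ in step 2, both estimated averages have error at most $r(W)$.

**Lemma 6.** *Under Assumption 1, if the first stage is accurate, then $\beta(V_{k,x})\le\delta$ for all $k,x$. Moreover, $z\le C_1N\delta^2$ for a constant $C_1$.*

*Proof.* By (7), $\beta(W)\le\beta(2W)-\beta(W)\le\beta(2W)$. Accuracy therefore implies
$$\beta(W)+r(W)\le T_k(x,W)\le\beta(2W)+5r(W).\tag{8}$$
Taking $W=\mathcal X$ shows that $T_{k,x}\le\bar\epsilon$. The left inequality in (8) bounds both $\beta(W_{k,x})$ and $r(W_{k,x})$ by $T_{k,x}$. Hence
$$\beta(V_{k,x})\le\delta,\qquad |V_{k,x}|^{-1}\le NT_{k,x}^{q+2}\delta^{-q}.\tag{9}$$

The pairs with $T_{k,x}=2\delta$ contribute at most $CN\delta^2$ to the maximum defining $\lambda$. They thus contribute at most $CN\delta^2$ to $z$.

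Now fix $k$ and $\epsilon=2^j\delta$ with $j\ge1$. Consider the points $x$ for which $\epsilon<T_{k,x}\le2\epsilon$. Suppose $W\in\mathcal W$ satisfies $\phi_x\le\epsilon$ on $2W$. Then either $|W|<1/N$, or (8) gives $\epsilon<\epsilon/2+5r(W)$. Since $\epsilon\le\bar\epsilon$, both cases give $|W|\le C/(N\epsilon^2)$. Thus
$$v(x,\epsilon)\le\frac{C}{N\epsilon^2}.$$

Also, $V_{k,x}\subset W_{k,x}/2$, so (7) gives $\phi_x\le2^{q+2}\epsilon$ on $V_{k,x}$. By Lemma 3, the union of these sets $x+V_{k,x}$ has volume at most $CN^{-2}\epsilon^{-q-4}$. By (9), they contribute at most $CN^{-1}\delta^{-q}\epsilon^{-2}$ to $z$.

Summing over $j$ and $k$, and using the definition of $N$,
$$z\le C\Big(N\delta^2+\frac{d}{N\delta^{q+2}}\Big)=2CN\delta^2.\qquad\square$$

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 uses at most*
$$C\sqrt d\,\tau^{-q/2-2}\ln\frac{d}{\alpha\tau}$$
*replications and satisfies $\mathrm P\{G(\hat{\mathcal E})>\tau\}\le\alpha$.*

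*Proof.* The budget is at most $CNL$, and $L\le C\ln(d/(\alpha\tau))$. Apply Lemma 5 to the first stage with $z=|\mathcal Q|/|W|$ and $\epsilon=r(W)$. This stage fails to be accurate with probability at most $4d\,\#\Gamma\,\#\mathcal W\,e^{-L}=2\alpha/3$.

Condition on an accurate first stage. The second density is at least $1/(z|V_{k,x}|)$ on $x+V_{k,x}$. By Lemma 6, the second sample size is at least $C_0zL/\delta^2$. So, except with probability at most $2d\,\#\Gamma\,e^{-L}\le\alpha/3$, all second-stage averages have error at most $\delta$.

Adding the bias from Lemma 6 gives $|\hat f_k-f_k|\le2\delta$ on $\Gamma$. Lemma 4 yields $G(\hat{\mathcal E})\le5\delta=\tau$. □

### 5.3 Exact evaluations and common random numbers

A variant bounds the number of distinct design points. Divide a parallelepiped into $8^q$ congruent cells by cutting each edge into eighths. We say that a set *fills* the parallelepiped if it meets every cell.

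**Lemma 7.** *Let $W$ be a parallelepiped centered at the origin. Suppose two convex functions differ by at most $2\delta$ on a set that fills $x+2W$, and one of them satisfies $\phi_x\le\epsilon$ on $2W$. Then on $x+W$, both are within $7(\epsilon+2\delta)$ of the same affine function.*

*Proof.* Change coordinates so that $x=0$ and $W=[-1,1]^q$. Take the function with small second differences, and subtract from both functions an affine function supporting it at zero. It then has values in $[0,\epsilon]$ on $2W$. The other function, $w$, satisfies $|w|\le a:=\epsilon+2\delta$ at the filling points in $2W$.

The convex hull of the points in the corner cells contains $W$, so $w\le a$ on $W$. Take a filling point $y\in W/2$. For $u\in W$, the point $u'=y+(y-u)/3$ lies in $W$, and $y=(u+3u')/4$. Hence $w(u)\ge4w(y)-3w(u')\ge-7a$. □

**Theorem 2.** *There are constants $c,C$ such that the following holds under Assumption 1. If each evaluation has error at most $c\tau$ in every objective, then a deterministic two-stage algorithm attains $G\le\tau$ using at most $Cm_2\ln^{3/2}(2/\tau)$ evaluations.*

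*Proof.* If $m_2=m_1$, use the design of Proposition 1. Otherwise $d\le\tau^{-q}$. Let $\delta$ be a small constant multiple of $\tau$, and choose $c$ so that evaluations of $g_k$ on $\mathcal Q$ are accurate to $\delta$. Put $J=\ln(2/\delta)$ and $N=\sqrt{dJ}\,\delta^{-q/2}$.

*First stage.* Choose a design that contains the origin and fills every $x+2W$ with $x\in\Gamma$, $W\in\mathcal W$, and $|W|\ge1/N$. Uniform sampling and a union bound show that such a design exists with at most $CNJ$ points.

Let $\tilde g_k$ be the largest convex $\ell$-Lipschitz function that exceeds no observed value by more than $\delta$. Then $\tilde g_k\ge g_k$ everywhere, and $\tilde g_k\le g_k+2\delta$ on the design. In particular, $\tilde g_k$ is regular. Denote its second differences by $\tilde\phi_x$.

Among windows with $|W|\ge1/N$, let $W_{k,x}$ minimize $\max_{2W}\tilde\phi_x$. Let $T_{k,x}$ be the larger of this minimum and $2\delta$, so that $T_{k,x}\le\bar\epsilon$. Set $V_{k,x}=(\delta/T_{k,x})W_{k,x}$. By Lemma 7, the second differences of $g_k$ at $x$ are at most $56T_{k,x}$ on $W_{k,x}$. They are therefore at most $112\delta$ on $2V_{k,x}$.

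*Second stage.* Put $\lambda=\max_{k,x}\mathbb 1_{x+2V_{k,x}}/|V_{k,x}|$. Fix $k$ and $\epsilon=2^j\delta$ with $j\ge1$, and consider the points with $\epsilon<T_{k,x}\le2\epsilon$. For the function $\tilde g_k$, these points satisfy $v(x,\epsilon)<1/N$, and $\tilde\phi_x\le2\epsilon$ on $2V_{k,x}$.

By Lemma 3, their sets $x+2V_{k,x}$ cover volume at most $CN^{-2}\epsilon^{-q}$. Also, $|V_{k,x}|^{-1}\le N(2\epsilon/\delta)^q$. At most $CJ$ values of $j$ occur, and the pairs with $T_{k,x}=2\delta$ contribute at most $CN$. Thus
$$\int\lambda\le C\big(N+dJ\delta^{-q}/N\big)\le CN.$$

Under the density proportional to $\lambda$, each cell of each $x+2V_{k,x}$ has probability at least $c/N$. Since $\ln(d\,\#\Gamma)\le CJ$, some design of at most $CNJ$ points fills all these sets. Evaluate there and refit $\tilde g_k$. Lemma 7 now gives $|\tilde g_k-g_k|\le C\delta$ on $\Gamma$, and Lemma 4 completes the proof. □

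To use Theorem 2 with simulation, take $C\tau^{-2}\ln(d/(\alpha\tau))$ replications at each design point. Use fresh random numbers in the second stage, and stop if its design exceeds the stated size. The union bound needs no independence between design points, so this variant permits common random numbers within each stage.

## 6 Hard problems

In this section, all errors are independent standard normal variables, and $\tau$ is below a constant depending only on $q$.

### 6.1 Testing bounds

We use two standard change-of-measure arguments; compare Kaufmann et al. [2016] and Simchowitz et al. [2018]. Let $n(A)$ be the number of replications an algorithm takes in a set $A$.

**Lemma 8.** *The following hold for every sequential algorithm with budget $b$.*

1. *Suppose each of $f^1,\dots,f^\kappa$ differs from $f^0$ by at most $\omega$, only on $A$, and only in one objective, with these objectives distinct. If an event $E$ has $\mathrm P_0(E)\le\alpha$ and $\mathrm P_i(E)\ge1-\alpha$ for all $i\ge1$, then $\mathrm E_0n(A)\ge\ln(\kappa/\alpha)/(20\omega^2)$.*
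2. *Let $A_1,\dots,A_M$ be disjoint, and let problems be indexed by $\theta\in\{0,1\}^M$. Suppose flipping $\theta_j$ changes one objective by at most $\omega$, and only on $A_j$. If the algorithm recovers every $\theta$ with probability at least $1-\alpha$, then $b\ge M\ln(M/\alpha)/(2\omega^2)$.*

*Proof.* Suppose two problems differ in one objective, by at most $\omega$, and only on $A$. The chain rule and data processing for relative entropy give, for every event $E$ with $\mathrm P(E)\ge3/4$,
$$\tfrac12\omega^2\,\mathrm E\,n(A)\ge\mathrm{KL}(\mathrm P\,\|\,\mathrm P')\ge\tfrac34\ln\frac1{\mathrm P'(E)}-\ln2.\tag{10}$$

For Part 1, applying (10) to $E^c$ gives $2\omega^2\mathrm E_0n(A)\ge\ln(1/\alpha)$.

Next, stop the algorithm just before its count in $A$ would exceed $n=8\mathrm E_0n(A)$. Let $E'$ be the event that it is stopped or $E$ occurs. Then $\mathrm P_0(E')\le3/8$ and $\mathrm P_i(E')\ge3/4$. Let $L_i$ be the likelihood ratio of the stopped record under $f^i$ against $f^0$.

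For $i\ne j$, the product $L_iL_j$ is itself a likelihood ratio, since different coordinates are shifted. Thus $\mathrm E_0L_iL_j=1$. Also, $L_i^2$ is at most $e^{n\omega^2}$ times the likelihood ratio for the doubled shift. The average $\bar L$ of the $L_i$ therefore satisfies
$$\tfrac38\le\tfrac12\mathrm E_0|\bar L-1|\le\tfrac12\big(e^{n\omega^2}/\kappa\big)^{1/2}.$$
So $8\omega^2\mathrm E_0n(A)\ge\ln(9\kappa/16)$. Add the two bounds, and use $\ln(9\kappa/(16\alpha))\ge\frac12\ln(\kappa/\alpha)$.

For Part 2, let $\hat\theta$ be the recovered vector, and let $\theta^j$ be $\theta$ with coordinate $j$ flipped. Apply (10) to $\mathrm P_\theta$, $\mathrm P_{\theta^j}$, and the event $\{\hat\theta=\theta\}$. The average of $\mathrm P_{\theta^j}\{\hat\theta=\theta\}$ over all $(\theta,j)$ is at most $\alpha/M$. By Jensen's inequality,
$$\frac{\omega^2b}{2M}\ge\tfrac34\ln(M/\alpha)-\ln2\ge\tfrac14\ln(M/\alpha).\qquad\square$$

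### 6.2 Two competing regions

An optimization algorithm need not estimate its objectives everywhere, so a lower bound for estimation would not suffice. We instead fold the cube so that one region is slightly dominated by its mirror image. A local improvement in any single objective then changes whether that location must be excluded or included.

Let $t>0$ be small and $H=21q^2t$. Fix a smooth $\chi:\mathbb R^q\to[0,1]$ supported in $(-1,1)^q$ with $\chi(0)=1$. Let $C_\chi\ge1$ bound the norms of its gradient and Hessian. Set
$$\rho_0=5q^2C_\chi H,\qquad \rho\in[\rho_0,1/4],\qquad s=\sqrt{\rho_0\rho}.$$

A *block* is a cube of half-side $\rho$. To the block with center $u^\circ$, associate the convex function
$$\psi(u)=\frac1{2q^2}\sum_{i=1}^q\int_0^{|u_i-u_i^\circ|}\min\{y/\rho,1\}\,dy.$$
It is $1/(2q)$-Lipschitz in the infinity norm, and its Hessian inside the block is $I/(2q^2\rho)$.

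A *site* is an open cube $A_j\subset[1/4,3/4]^q$ of half-side $s$, with center $u^j$. Its bump is $\chi_j(u)=H\chi((u-u^j)/s)$. The gradient of this bump has norm at most one, and its Hessian has norm at most $1/(5q^2\rho)$. Subtracting bumps on disjoint sites inside a block therefore leaves $\psi$ convex.

Let $\pi(x)=(x_1^2,x_2,\dots,x_q)$ and $A_j^+=\{x\in\mathcal X:x_1>0,\ \pi(x)\in A_j\}$. Consider the objectives
$$f_k^\theta(x)=a_k(\pi(x))+\psi_k(\pi(x))+2tx_1-\mathbb 1\{x_1>0\}\sum_{j:\theta_j=k}\chi_j(\pi(x)),\tag{11}$$
where each $\theta_j$ is zero or the index of an objective. We use three families.

- **Family A** requires $d>q$. Take $a_k(u)=u_k$ for $k\le q$, $a_{q+1}(u)=-\sum_iu_i$, and $a_k=0$ otherwise. Place disjoint sites inside blocks. Assign each objective to at most one block. Its $\psi_k$ is the function of that block, or zero if it is unassigned. A nonzero $\theta_j$ must be an objective assigned to the block containing $A_j$.
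- **Family B** has one site and $a_k=0$. Every $\psi_k$ is the function of the block concentric with that site.
- **Family C** has one site, $\rho=1/4$, and $a_k=\psi_k=0$.

The bumps in (11) vanish for $|x_1|\le1/2$, so the objectives have Lipschitz gradients. Their values and gradients are bounded by $C$. Almost everywhere,
$$\nabla^2(w\circ\pi)=D\pi^\intercal(\nabla^2w)D\pi+2(\partial_1w)\,e_1e_1^\intercal,$$
so their Hessians lie between $-CI$ and $(C/\rho)I$. Thus there is a constant $C_2$ such that $f^\theta/C_2$ satisfies Assumption 1 whenever $\rho\ge1/(4\Lambda)$.

Take $t=C_2\tau$. Gap $\tau$ for the normalized problem is gap $t$ for (11). Each normalized bump has height $\omega=21q^2\tau$, and $\rho_0$ is a constant multiple of $\tau$.

**Lemma 9.** *In each family, if $G(\mathcal S)\le t$ for $f^\theta$, then $\mathcal S$ meets $A_j^+$ if and only if $\theta_j\ne0$.*

*Proof.* Suppose $\theta_j=0$ and $x\in A_j^+$. Reversing the sign of $x_1$ improves every objective by $4tx_1\ge2t$. The second term in (1) excludes $x$ from $\mathcal S$.

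Suppose $\theta_j=k_0\ne0$, and let $x^+\in A_j^+$ satisfy $\pi(x^+)=u^j$. The first term in (1) provides $y\in\mathcal S$ with
$$f_k^\theta(y)\le f_k^\theta(x^+)+t\quad\text{for all }k.\tag{12}$$
In Families B and C, we have $f_{k_0}^\theta(x^+)\le2t-H$, while $f_{k_0}^\theta\ge-2t$ outside $A_j^+$. Since $H>5t$, it follows that $y\in A_j^+$.

In Family A, put $w=\pi(y)-u^j$. The linear forms satisfy $\max_ka_k(w)\ge\|w\|_\infty/q$. By (12),
$$a_k(w)\le\|w\|_\infty/(2q)+5t+H\quad\text{for all }k.$$
Hence $\|w\|_\infty\le2q(5t+H)<s$, so $\pi(y)\in A_j$.

If $y_1<0$, then no bump is subtracted at $y$. The term $H$ can then be dropped, which gives $\|w\|_\infty\le10qt$. But (12) for $k_0$ would imply
$$H\le5t+\big(q+\tfrac1{2q}\big)\|w\|_\infty\le20q^2t,$$
a contradiction. Thus $y\in A_j^+$. □

## 7 Minimax budgets and the number of objectives

We now combine the bounds. Recall $m_1$ and $m_2$ from (2).

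**Theorem 3.** *There are constants $c,C,\tau_0>0$, depending only on $q$, such that the following hold under Assumptions 1 and 2 for all $d\ge1$, $\Lambda\in[1,\infty]$, $\tau\le\tau_0$, and $\alpha\le1/4$.*

1. *The sequential and two-stage budgets satisfy*
$$c\,\frac{m_2}{\tau^2}\ln\frac d\alpha\ \le\ b_\infty\ \le\ b_2\ \le\ C\,\frac{m_2}{\tau^2}\ln\frac d{\alpha\tau}.$$
*If $d>q$, the lower bound holds with $\ln(d/(\alpha\tau))$ in place of $\ln(d/\alpha)$.*
2. *The one-stage budget satisfies*
$$c\,\frac{m_1}{\tau^2}\ln\frac d\alpha\ \le\ b_1\ \le\ C\,\frac{m_1}{\tau^2}\ln\frac d{\alpha\tau}.$$

*Proof.* The upper bounds follow from Proposition 1 and Theorem 1.

For Part 1 with $d>q$, use Family A with
$$\rho=\max\{\rho_0,\ 1/(4\Lambda),\ d^{-1/q}/4\}.$$
Pack $B=\lfloor1/(4\rho)\rfloor^q\le d$ blocks into $[1/4,3/4]^q$. Assign $\kappa=\lfloor d/B\rfloor$ objectives to each block, and pack $\lfloor\rho/s\rfloor^q$ sites into each. The total number $M$ of sites satisfies
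$$M\ge(16s)^{-q}\ge cm_2,\qquad M\kappa\ge d/2.$$

By Lemma 9, a successful output identifies which $\theta_j$ are nonzero. Apply Lemma 8 Part 1 at each site, with $\theta=0$ as the null problem, and sum over the sites. This gives $b\ge cM\tau^{-2}\ln(\kappa/\alpha)$. Next, allow just one fixed nonzero value for each $\theta_j$. Lemma 8 Part 2 gives $b\ge cM\tau^{-2}\ln(M/\alpha)$. Averaging these bounds and using $M\kappa\ge\max\{d/2,c\tau^{-q/2}\}$ proves the claim.

For Part 1 with $d\le q$, take $\rho=1/4$ and pack $M\ge c\tau^{-q/2}\ge cm_2$ disjoint candidate sites. The null problem of Family C does not depend on the site. Under that problem, some site has $\mathrm E_0n(A_j^+)\le b/M$. Apply Lemma 9 and Lemma 8 Part 1 at this site, with $\kappa=d$.

For Part 2, take $\rho=\max\{\rho_0,1/(4\Lambda)\}$ and pack $M\ge cm_1$ disjoint candidate sites. The distribution of a one-stage design does not depend on the problem. So some site has $\mathrm E\,n(A_j^+)\le b/M$ under every problem. Place Family B at this site, and again apply Lemma 9 and Lemma 8 Part 1 with $\kappa=d$. □

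If $\alpha\le\tau$, all the upper and lower bounds in Theorem 3 match up to constants. The main case takes the following form.

**Corollary 1.** *Under the conditions of Theorem 3, let $\Lambda=\infty$ and $d>q$. Up to constants depending only on $q$, both $b_2$ and $b_\infty$ equal*
$$\begin{cases}\sqrt d\;\tau^{-q/2-2}\,\ln\dfrac1{\alpha\tau}&\text{if }d\le\tau^{-q},\\[2mm] \tau^{-q-2}\,\ln\dfrac d\alpha&\text{if }d\ge\tau^{-q}.\end{cases}$$

Corollary 1 explains the logarithmic dependence found by Ondes and Hunter [2025]. A fine grid already pays for a possible kink at every location, so an additional objective enters only through a union bound. An optimal algorithm avoids that expense until there are enough objectives to put a kink everywhere.

The same geometry governs problems without noise.

**Theorem 4.** *Let Assumption 1 hold, let evaluations be exact, and let $\tau\le\tau_0$. The minimax number of evaluations needed by a randomized sequential algorithm to attain $G\le\tau$ with probability at least $3/4$ lies between $cm_2$ and $Cm_2\ln^{3/2}(2/\tau)$. The lower bound also holds if evaluations return gradients.*

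*Proof.* The upper bound is Theorem 2. For the lower bound, use the null problem and the $M\ge cm_2$ sites from the proof of Theorem 3 Part 1. Under the null problem, some $A_j^+$ is visited with probability at most $b/M$.

Add a bump at this site. With the same internal randomness, the runs on the two problems agree until $A_j^+$ is visited. By Lemma 9, their probabilities of returning a point of $A_j^+$ differ by at least $1/2$. Hence $b\ge M/2$. □

Finally, one convex objective can be optimized with about $\tau^{-2}$ replications in any fixed dimension under sub-Gaussian error [Agarwal et al., 2013]. With more objectives than variables, convexity gives a much smaller advantage over weak convexity.

**Theorem 5.** *Let $d>q\ge2$, let $\Lambda=\infty$, and let $\tau$ be below a constant depending only on $q$. Restrict Assumptions 1 and 2 to problems whose objectives are all convex. The minimax sequential budget is still at least*
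$$c\,\frac{\min\{\sqrt d\,\tau^{-(q-1)/2},\ \tau^{-(q-1)}\}}{\tau^2}\,\ln\frac d{\alpha\tau}.$$

*Proof.* Write $x=(y,u)$ with $y\in[-1,1]$ and $u\in[-1,1]^{q'}$, where $q'=q-1$. Construct the blocks, sites, and linear forms of Family A in dimension $q'$. This time, take
$$H=400C_\chi t,\qquad \rho_0=5q'^2C_\chi H,\qquad \rho=\max\{\rho_0,\ (d-q)^{-1/q'}/4\}.$$
Assign only the last $d-q$ objectives to blocks, and replace (11) by
$$f_k^\theta(y,u)=a_k(u)+\psi_k(u)+C_\chi Hy^2-y\sum_{j:\theta_j=k}\chi_j(u).$$

On the support of a bump, the $uu$ block of the Hessian is at least $3I/(10q'^2\rho)$, and the $yy$ entry is $2C_\chi H$. The mixed block has squared norm at most $(C_\chi H/s)^2=C_\chi H/(5q'^2\rho)$. So the Hessian is positive semidefinite there, as it is almost everywhere else. The objectives are convex, and we normalize them by a constant as before.

We claim that a set with gap at most $t$ contains a point with $u\in A_j$ and $C_\chi Hy^2>t$ exactly when $\theta_j\ne0$. If $\theta_j=0$, such a point is beaten by $(0,u)$ by more than $t$ on every objective.

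If $\theta_j=k_0\ne0$, take a returned point $(y,u)$ whose objectives exceed those of $(1/(2C_\chi),u^j)$ by at most $t$. The first $q$ objectives force $\|u-u^j\|_\infty\le101q't<s$, so $u\in A_j$. Objective $k_0$ gives
$$\psi_{k_0}(u)-|y|H\le\psi_{k_0}(u^j)-99t.$$
Since $\psi_{k_0}$ is $1/(2q')$-Lipschitz in the infinity norm, $|y|H>48t$. Thus $C_\chi Hy^2>t$, proving the claim.

Apply both parts of Lemma 8 to the disjoint sets $[-1,1]\times A_j$, as in the proof of Theorem 3. The result follows because $d-q\ge d/(q+1)$. □

## 8 Concluding remarks

For bounded Lipschitz weakly convex objectives in fixed dimension, one pilot stage reduces the worst-case budget from about $\tau^{-q-2}$ to about $\sqrt d\,\tau^{-q/2-2}$ whenever $d\le\tau^{-q}$. When $d>q$, further stages improve only the constant.

Our results concern worst-case replication counts and require known bounds in Assumptions 1 and 2. The constants grow quickly with $q$. The family of windows has polynomial size for fixed $q$, but it is large, and we have not tested Algorithm 1 numerically. At fixed $\alpha$, a factor $\ln(1/\tau)$ separates our bounds for one-stage algorithms, and for sequential algorithms when $d\le q$. For convex objectives, Theorems 3 and 5 leave open whether the budget is governed by $q$, by $q-1$, or by a value between them.
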